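# Mesh-independent branch-and-bound for multi-bang control with noisy targets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Discretizing a control problem whose controls take finitely many values yields an integer program that grows with the mesh. We consider a linear elliptic Dirichlet problem on a convex polytope in dimension $n=2$ or $3$, quasi-uniform linear finite elements with mass lumping for the control, and a target perturbed by Gaussian white noise of level $\sigma$. For every target, best-first branch-and-bound then finds the exact discrete optimum after an expected number of convex relaxations that is bounded independently of the mesh. As $\sigma\to0$, the logarithm of this bound is of order $\sigma^{-2n/(n+4)}$, with an additional logarithmic factor for $n=2$. An example shows that the exponent is optimal for this algorithm. If the noise-free problem has regular switching surfaces, the bound is also independent of $\sigma$, provided that $\sigma$ exceeds the discretization error by a logarithmic factor.

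## 1. Introduction

We study the exact solution of finite element discretizations of

$$
\begin{cases}\displaystyle\min_{u,y}\ \frac12\|y-z\|_{L^2}^2+\frac\alpha2\|u\|_{L^2}^2\\[1mm] \text{s.t.}\quad Ay=u,\quad u(x)\in\{u_1,\dots,u_d\}\ \text{ for almost every }x\in\Omega,\end{cases}\tag{1.1}
$$

where $\alpha>0$ and the control states $u_1<\dots<u_d$, $d\ge2$, are given. The domain $\Omega\subset\mathbb R^n$, $n\in\{2,3\}$, is a bounded convex polytope, and $Ay=-\operatorname{div}(\kappa\nabla y)+\kappa_0y$ with homogeneous Dirichlet conditions. The matrix $\kappa$ is Lipschitz, symmetric and uniformly positive definite, and $0\le\kappa_0\in L^\infty(\Omega)$.

On a mesh with $N$ interior nodes, (1.1) becomes an integer program with $d^N$ feasible points. Clason and Kunisch [1] approached it through a convex primal-dual system, whose solution is optimal whenever it is discrete-valued. Their computations show something that their analysis does not explain. On a mesh with 65,536 nodes and up to 1001 control states, every run with $\alpha>0$ ended with at most 21 undecided nodes, and several ended with none. This raises the question whether the integer program can be solved *exactly* with a number of convex problems that does not grow under mesh refinement.

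For some targets the answer is no. We show that it is yes on average as soon as the target contains noise. Let $z=z_0+\sigma\xi$, where $\xi$ is Gaussian white noise, and let $T_h$ be the number of relaxations solved by best-first branch-and-bound on a quasi-uniform mesh of size $h$. We prove the following.

- For every $z_0\in L^2(\Omega)$, $\sigma>0$ and every branching rule,
$$\mathbb E\,T_h\le\begin{cases}\exp\big(CM(\log eM)^{2/3}\big)&\text{if }n=2,\\ \exp(CM)&\text{if }n=3,\end{cases}\qquad M:=1+\Big(\frac{u_d-u_1}{\sigma}\Big)^{\frac{2n}{n+4}}.$$
The constant does not depend on $h$, $z_0$ or $\sigma$, nor on $d$ if the spacings of the control states are comparable (Theorem 4.2).
- On the unit cube with $z_0=0$ and control states $\pm1$, one has $\sup_h\mathbb E\,T_h\ge\exp(c\,\sigma^{-2n/(n+4)})$ for small $\sigma$. Without noise, $T_h\ge2^{cN}$ in this example (Theorem 4.3).
- If the noise-free adjoint state crosses the switching thresholds transversally and away from the boundary, then $\mathbb E\,T_h\le C$ uniformly in $h$ and $\sigma$, as long as $\sigma$ exceeds the discretization error by a logarithmic factor (Theorem 5.2). For $n=2$ this allows $\sigma$ of order $h|\log h|$.

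We briefly place these results. For the convex multi-bang problem, error estimates are given in [2], and targets with discrete-valued solutions are shown to be dense in [3]. Rounding methods [4] produce approximate solutions of the integer problem. Exact methods for related control problems are developed in [5,6]; we know of no mesh-independent bound on their work. In integer programming, Dey, Dubey and Molinaro [7] proved that branch-and-bound trees are polynomial in $N$ for random programs with independent entries and a fixed number of constraints, and Borst et al. [8] treated Gaussian entries. In our problem the matrix is deterministic and has rank $N$, and only the target is random. This is the setting of smoothed analysis [9,10], in which branch-and-bound can in general remain exponential [11].

The main difficulty is that the solution depends on the noise in a nonsmooth way, while the size of the tree depends exponentially on the number of nodes at which the adjoint state is close to a threshold. We parametrize the data by the solution. Monotonicity of the optimality system then bounds the law of the adjoint state by an explicit Gaussian expression, and elliptic regularity makes the resulting series converge uniformly in $h$. Several ingredients are borrowed. The change of variables is a version of the zonotope tiling described in [12]. The rounding in Lemma 3.1 follows discrepancy arguments [13,14]. The association of branched boxes with integer points of small reduced cost comes from [7]. Lemma 2.1(c) is a discrete form of Berman's local nondeterminism [15].

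Section 2 introduces the discrete problem and determines the distribution of its relaxed solution. Section 3 gives deterministic bounds for the duality gap and the tree. Mesh independence and its sharpness are proved in Section 4, and regular targets are treated in Section 5.

## 2. Discrete optimality system

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(\Omega)$, and set

$$s:=2-\frac n2,\qquad\eta:=\frac sn,\qquad U:=u_d-u_1,\qquad\delta:=\max_i(u_{i+1}-u_i).$$

Thus $\eta=1/2$ for $n=2$, $\eta=1/6$ for $n=3$, and $1/(1+\eta)=2n/(n+4)$. Until Section 5, constants $c,C>0$ depend only on $\Omega$, $A$, $\alpha$, the mesh constants and the ratio $\delta/\min_i(u_{i+1}-u_i)$.

### 2.1. Discretization and convex relaxation

Let $V_h\subset H^1_0(\Omega)$ be the space of continuous piecewise linear functions on a shape-regular, quasi-uniform simplicial mesh of size $h$. It has interior nodes $x_1,\dots,x_N$ and hat functions $\varphi_j$, and we set $w_j:=\int_\Omega\varphi_j$. Then $ch^n\le w_j\le Ch^n$ and $N\le Ch^{-n}$, and the nodes have distance at least $ch$ from each other and from $\partial\Omega$. We identify $v\in\mathbb R^N$ with $\sum_jv_j\varphi_j$.

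Let $b$ be the bilinear form of $A$, $\mathcal R_h$ the Ritz projection and $I_h$ the nodal interpolation. The operator $A:H^2\cap H_0^1\to L^2$ is an isomorphism [16, Theorem 3.2.1.2]. We use the inverse inequality $\|\varphi\|_{H^1}\le Ch^{-1}\|\varphi\|$ on $V_h$ and the standard estimates [17, Chapter 3]

$$\|q-\mathcal R_hq\|+\|q-I_hq\|+h\|q-I_hq\|_{H^1}\le Ch^2\|q\|_{H^2},\qquad\|q-\mathcal R_hq\|_{L^\infty}\le Ch^s\|q\|_{H^2}\tag{2.1}$$

for $q\in H^2\cap H^1_0$.

The discrete state $S_hv\in V_h$ solves $b(S_hv,\varphi)=\sum_jw_jv_j\varphi(x_j)$ for all $\varphi\in V_h$. Define the discrete Green's functions $a_j\in V_h$ by

$$\langle a_j,r\rangle=(\mathcal R_hA^{-1}r)(x_j)\quad\text{for all }r\in L^2(\Omega).$$

They form a basis of $V_h$, and $S_hv=\sum_jw_jv_ja_j$. Let $G:=(\langle a_j,a_l\rangle)_{j,l}$, let $G_K$ be its principal submatrix with index set $K$, and let $W:=\operatorname{diag}(w_j)$.

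Let $g$ be the piecewise affine interpolant of $\frac\alpha2u^2$ at the control states, extended by $+\infty$ outside $[u_1,u_d]$. Its slopes are the *thresholds*

$$t_i:=\frac\alpha2(u_i+u_{i+1}),\qquad1\le i<d,$$

which satisfy $t_{i+1}-t_i\ge c\delta$. We write $\omega(p):=\min_i|p-t_i|$. The discrete version of (1.1) is

$$\min_{v\in\{u_1,\dots,u_d\}^N}J(v),\qquad J(v):=\frac12\|S_hv-z\|^2+\sum_jw_jg(v_j).\tag{2.2}$$

Here $z=z_0+\sigma\xi$, where $z_0\in L^2(\Omega)$ and $\xi$ is a standard Gaussian vector in $(V_h,\langle\cdot,\cdot\rangle)$, that is, the projection of white noise onto $V_h$.

**Remark 1.** In [1], values other than the control states are allowed at a price $\beta$ per unit volume. Moving such a value $v_j$ to the better adjacent state saves $w_j\beta$ and increases the quadratic terms by at most $w_j(\alpha+w_j\|a_j\|^2)\delta^2/8$. The $\|a_j\|$ are bounded by Lemma 2.1 below. Hence if $\beta>\alpha\delta^2/8$, which is the strict form of [1, (2.7)], the lumped discretization of that problem has the same minimizers as (2.2) on fine meshes.

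The *relaxation* of (2.2) minimizes the strictly convex function $J$ over $Q_0:=[u_1,u_d]^N$. Its solution $\bar v$ and the adjoint values $p$ are characterized by

$$p_j=\langle a_j,z-S_h\bar v\rangle,\qquad p_j\in\partial g(\bar v_j),\qquad1\le j\le N.\tag{2.3}$$

A coordinate is called *fractional* if it is not a control state. We denote by $F$ the set of fractional coordinates of $\bar v$. If $u_i<\bar v_j<u_{i+1}$, then $p_j=t_i$. The solution of (2.3) for $\sigma=0$ is denoted by $(v^0,p^0)$.

### 2.2. Discrete Green's functions

For an index set $K$ and $j\notin K$, let $x_K:=\{x_l:l\in K\}$ and

$$\tau(j,K):=\operatorname{dist}\big(a_j,\operatorname{span}\{a_l:l\in K\}\big),\qquad\pi_k(j,K):=\frac{h^n\min\{1/k,\|a_j\|\}}{\tau(j,K)}.$$

**Lemma 2.1.** *The following estimates hold.*

(a) $\|a_j-a_l\|\le C|x_j-x_l|^{1/2}$ *and* $\|a_j\|\le C\operatorname{dist}(x_j,\partial\Omega)^{1/2}$.

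(b) *If $|K|=m\ge1$, then $\lambda_{\min}(G_K)\le Cm^{-2\eta}$ and $\det G_K\le C^m(m!)^{-2\eta}$.*

(c) $\tau(j,K)\ge c\operatorname{dist}(x_j,x_K\cup\partial\Omega)^s$.

(d) *If $1\le|K|\le\nu$ and $1\le k\le\nu$, then $\sum_{j\notin K}\pi_k(j,K)\le C\nu^\eta/k$.*

**Proof.** (a) By (2.1), $|\langle a_j,r\rangle-(A^{-1}r)(x_j)|\le Ch^s\|r\|$. The claim follows from $H^2(\Omega)\hookrightarrow C^{0,1/2}(\overline\Omega)$, the inequality $s\ge1/2$, and the separation of the nodes.

(b) We first show that for each $k\le N$ there is a subspace $Z$ with

$$\dim Z\le k/2\qquad\text{and}\qquad\operatorname{dist}(a_j,Z)\le Ck^{-\eta}\quad\text{for all }j.$$

Cover $\overline\Omega$ by a grid of cubes of side $\ell\le1$. Extend $A^{-1}r$ to $H^2(\mathbb R^n)$ by a bounded linear operator, and project it onto the affine functions on each cube. By the Bramble–Hilbert lemma, the uniform error is at most $C\ell^s\|r\|$. The point values of the projection are linear functionals of $r$, and they span a space $Z$ of dimension at most $C_0\ell^{-n}$. Hence $\operatorname{dist}(a_j,Z)\le C(\ell^s+h^s)$. If $k\ge2C_0$, we take $\ell=(2C_0/k)^{1/n}$ and use $h^s\le Ck^{-\eta}$. Otherwise we take $Z=\{0\}$.

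Now let $\lambda_1\ge\dots\ge\lambda_m$ be the eigenvalues of $G_K$. These are also the nonzero eigenvalues of $\sum_{j\in K}a_j\otimes a_j$. Ky Fan's maximum principle gives

$$\frac k2\lambda_k\le\sum_{i>k/2}\lambda_i\le\sum_{j\in K}\operatorname{dist}(a_j,Z)^2\le Cmk^{-2\eta}.$$

Taking $k=m$ gives the first claim. Taking the product over $k$ and using $m^m\le e^mm!$ gives the second.

(c) Let $\rho$ be the distance in the statement. Choose $q\in C_c^\infty(B_\rho(x_j))$ with $q(x_j)=1$ and $\|q\|_{H^2}\le C\rho^{-s}$. Define $r\in V_h$ by $\langle r,\varphi\rangle=b(I_hq,\varphi)$ for all $\varphi\in V_h$. Since

$$b(I_hq,\varphi)=\langle Aq,\varphi\rangle+b(I_hq-q,\varphi),$$

(2.1) and the inverse inequality yield $\|r\|\le C\rho^{-s}$. Moreover $\langle a_j,r\rangle=1$ and $\langle a_l,r\rangle=0$ for $l\in K$. Thus $1\le\|r\|\,\tau(j,K)$.

(d) We have $\min\{1/k,\|a_j\|\}\le k^{\eta-1}\|a_j\|^\eta$. By (a) and (c),

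$$\pi_k(j,K)\le Ch^n\Big(k^{-1}\operatorname{dist}(x_j,x_K)^{-s}+k^{\eta-1}\operatorname{dist}(x_j,\partial\Omega)^{\eta/2-s}\Big).$$

At most $Ch^{-n}\min\{1,\nu\rho^n\}$ nodes outside $K$ lie within distance $\rho$ of $x_K$, and at most $Ch^{-n}\rho$ nodes lie within distance $\rho$ of $\partial\Omega$. We sum over dyadic $\rho$. Since $0<s<n$, the first term contributes at most $C\nu^\eta/k$. Since $s-\eta/2<1$, the second contributes at most $Ck^{\eta-1}$. □

By (a), the Gaussian variables $\langle a_j,\xi\rangle$ have bounded variances and Hölder continuous increments in mean square, uniformly in $h$. Dudley's entropy bound [18] therefore gives

$$\mathbb E\,Y^2\le C\qquad\text{for}\qquad Y:=\max_j|\langle a_j,\xi\rangle|.\tag{2.4}$$

### 2.3. Distribution of the solution

Let $\sigma>0$, and let $f_K$ be the density of the normal distribution $\mathcal N(p_K^0,\sigma^2G_K)$ on $\mathbb R^K$. We write $f$ when $K$ contains all indices. On the graph $\Gamma:=\{(v,p):p_j\in\partial g(v_j)\text{ for all }j\}$, define

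$$\Phi(v,p):=\frac1{\sigma^2}\Big(\sum_jw_j(p_j-p_j^0)(v_j-v_j^0)+\frac12\|S_h(v-v^0)\|^2\Big).$$

Since $\partial g$ is monotone, $\Phi\ge0$.

**Proposition 2.2.** *For disjoint index sets $K,I$ and Borel sets $B\subset\mathbb R^I$,*

$$\mathbb P(F=K,\ p_I\in B)\le\det G_K\sum_{i\in\{1,\dots,d-1\}^K}\ \prod_{j\in K}w_j(u_{i_j+1}-u_{i_j})\int_Bf_{K\cup I}\big((t_{i_j})_{j\in K},p_I\big)\,dp_I.\tag{2.5}$$

*Furthermore, let $P_j:=p_j^0+\sigma\langle a_j,\xi\rangle$, and let $V$ be the almost surely unique vector with $(V,P)\in\Gamma$. Then*

$$\mathbb P(F=\emptyset)=\mathbb E\,e^{-\Phi(V,P)}.\tag{2.6}$$

**Proof.** The vector $\zeta:=(\langle a_j,z\rangle)_j$ has law $\mathcal N(p^0+GWv^0,\sigma^2G)$. By unique solvability of (2.3), the map $(v,p)\mapsto\zeta=p+GWv$ is a bijection from $\Gamma$ onto $\mathbb R^N$. Expanding the quadratic form in the Gaussian density shows that the density of $\zeta$ at $p+GWv$ equals $f(p)e^{-\Phi(v,p)}$.

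Consider the part of $\Gamma$ on which $u_{i_j}<v_j<u_{i_j+1}$ for $j\in K$ and all other coordinates of $v$ are control states. There $p_j=t_{i_j}$ for $j\in K$. Up to pieces of dimension less than $N$, this part is parametrized by $v_K$ and by $(p_j)_{j\notin K}\in\mathbb R^{N-|K|}$, and the remaining coordinates of $v$ are locally constant.

The Jacobian matrix of $\zeta$ in these parameters has the unit vectors as its columns for $j\notin K$, and the columns of $GW$ for $j\in K$. Its determinant is $\det G_K\prod_{j\in K}w_j$. For $K=\emptyset$, the change of variables gives (2.6). In general, we use $e^{-\Phi}\le1$ and integrate over $v_K$ and over all $p_j$ with $j\notin K\cup I$. This gives (2.5). □

## 3. Duality gap and branch-and-bound

The estimates in this section hold for every realization of $z$. We set

$$m:=|F|,\qquad\Delta:=\min_{v\in\{u_1,\dots,u_d\}^N}J(v)-J(\bar v),\qquad\gamma_m:=\sum_{k=1}^mk^{-2\eta}.$$

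For $m\ge1$ we have $1\le\gamma_m\le m$. Moreover, $\gamma_m\le1+\log m$ if $n=2$, and $\gamma_m\le Cm^{2/3}$ if $n=3$.

### 3.1. Rounding

**Lemma 3.1.** *We have $\Delta\le C\delta^2h^{2n}\gamma_m$.*

**Proof.** Assume $m\ge1$. We freeze the coordinates outside $F$, and restrict each $v_j$, $j\in F$, to the interval $[u_{i_j},u_{i_j+1}]$ containing $\bar v_j$. On this set $J$ is quadratic with Hessian $(WGW)_F$. By Lemma 2.1(b), every principal submatrix of size $k$ has an eigenvalue at most $\mu_k:=Ch^{2n}k^{-2\eta}$. Define

$$\Psi_k(v):=J(v)+\frac{\mu_k}2\sum_{j\in F}(v_j-u_{i_j})(u_{i_j+1}-v_j).$$

Starting from $v^{(m)}=\bar v$, we construct points $v^{(k)}$ with at most $k$ fractional coordinates and with $\Psi_k(v^{(k-1)})\le\Psi_k(v^{(k)})$. If $v^{(k)}$ has fewer than $k$ fractional coordinates, we keep it. Otherwise $\Psi_k$ is concave along an eigenvector of the corresponding submatrix, and we move to the better endpoint of the feasible segment in that direction.

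We have $\Psi_m(\bar v)\le J(\bar v)+m\mu_m\delta^2/8$. At $v^{(k-1)}$, replacing $\Psi_k$ by $\Psi_{k-1}$ costs at most $(k-1)(\mu_{k-1}-\mu_k)\delta^2/8$. Hence the discrete-valued point $v^{(0)}$ satisfies

$$J(v^{(0)})-J(\bar v)\le\frac{\delta^2}8\Big(m\mu_m+\sum_{k=2}^m(k-1)(\mu_{k-1}-\mu_k)\Big)=\frac{\delta^2}8\sum_{k=1}^m\mu_k.\qquad\square$$

### 3.2. Size of the tree

A *box* is a product of closed intervals whose endpoints are control states. For a box $Q$, let $v^Q$ minimize $J$ over $Q$; this is a convex quadratic program. Best-first branch-and-bound starts with the list $\{Q_0\}$ and repeats the following steps.

1. Select a box $Q$ from the list for which $J(v^Q)$ is smallest.
2. If $v^Q$ has no fractional coordinate, return $v^*:=v^Q$.
3. Otherwise choose any pair $(j,i)$ with $u_i<v_j^Q<u_{i+1}$, and replace $Q$ by $Q\cap\{v_j\le u_i\}$ and $Q\cap\{v_j\ge u_{i+1}\}$.

The listed boxes always partition the discrete-valued points. Hence every selected box satisfies $J(v^Q)\le J(\bar v)+\Delta$, and $v^*$ solves (2.2). Let $T_h$ be the total number of boxes generated, maximized over all choices left open above. Then $T_h=1$ exactly when $F=\emptyset$.

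Let $X_m:=C_1\delta h^n\gamma_m$, with a sufficiently large constant $C_1$. We call a set $I$ of indices outside $F$ *cheap* if

$$\sum_{j\in I}\omega(p_j)\le X_m\qquad\text{and}\qquad\omega(p_j)\le\|a_j\|X_m\quad\text{for all }j\in I.\tag{3.1}$$

**Lemma 3.2.** *We have*

$$T_h\le\sum_{I\text{ cheap}}C^{m+|I|}.$$

*Moreover, $v_j^*=\bar v_j$ for all $j$ outside the core $\mathcal C:=\{j:\omega(p_j)\le\|a_j\|\sqrt{2\Delta}\}$.*

**Proof.** The empty set is cheap, so we may assume $m\ge1$. Define

$$\psi_j(t):=g(t)-g(\bar v_j)-p_j(t-\bar v_j)\ge0.$$

By (2.3), every selected box satisfies

$$\frac12\|S_h(v^Q-\bar v)\|^2+\sum_jw_j\psi_j(v_j^Q)=J(v^Q)-J(\bar v)\le\Delta.\tag{3.2}$$

Thus $p_j^Q:=\langle a_j,z-S_hv^Q\rangle$ satisfies $|p_j^Q-p_j|\le\|a_j\|\sqrt{2\Delta}$. If $Q$ is split at $(j,i)$, then $p_j^Q=t_i$ by optimality, and hence

$$|p_j-t_i|\le\|a_j\|\sqrt{2\Delta}.\tag{3.3}$$

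So only coordinates in $\mathcal C$ are ever split. For $j\notin\mathcal C$, the $j$th side of every box is $[u_1,u_d]$, which gives $p_j^Q\in\partial g(v_j^Q)$. For a selected box, no threshold lies in the closed interval between $p_j$ and $p_j^Q$. Therefore $v_j^Q=\bar v_j$, which proves the second claim.

Now let $Q$ be split at $(j,i)$. Round each fractional coordinate $v_l^Q$ to an adjacent control state with the smaller value of $\psi_l$. Since $\psi_l$ is affine between adjacent states, the resulting point $\hat v\in Q$ satisfies $\sum_lw_l\psi_l(\hat v_l)\le\Delta$. It agrees with $\bar v$ outside $\mathcal C$.

The triple $(\hat v,j,i)$ determines $Q$. Indeed, boxes of the tree that contain $\hat v$ are nested, and no descendant of $Q$ can be split at $(j,i)$ again. We assign to the triple the set

$$I:=\big(\{l:\hat v_l\ne\bar v_l\}\cup\{j\}\big)\setminus F\subset\mathcal C.$$

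If $l\notin F$ and $\hat v_l\neq\bar v_l$, then $\psi_l(\hat v_l)\ge c\delta\,\omega(p_l)$. Together with (3.3) and Lemma 3.1, this gives

$$\sum_{l\in I}\omega(p_l)\le\frac{C\Delta}{\delta h^n}+C\sqrt\Delta\le X_m.$$

We also have $\sqrt{2\Delta}\le X_m$. Hence $I$ is cheap.

It remains to count the triples with a given $I$. Outside $F\cup I$ we have $\hat v=\bar v$. Since $\gamma_m\le N\le Ch^{-n}$, Lemma 3.1 gives $\psi_l(\hat v_l)\le\Delta/w_l\le C\delta^2$. Consecutive slopes of $\psi_l$ differ by at least $c\delta$, so $\psi_l\ge c\delta^2k(k-1)$ at the $k$th control state on either side of $\bar v_l$. Each $\hat v_l$ therefore has at most $C$ possible values.

Finally, $j\in F\cup I$, and (3.3) with $\sqrt\Delta\le C\delta$ leaves at most $C$ values of $i$. So there are at most $C^{m+|I|}$ triples for each $I$. Since $T_h$ is one plus twice the number of split boxes, the claim follows. □

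## 4. Mesh independence

We now combine Lemma 3.2 with Proposition 2.2. For $m\ge1$ and a tuple $\mathbf j=(j_1,\dots,j_{m+k})$ of distinct indices, let $K_l:=\{j_1,\dots,j_{l-1}\}$ and

$$\Xi_m(\mathbf j):=\min\big\{\|r\|:\ r\in V_h,\ \ \omega(p_j^0+\sigma\langle a_j,r\rangle)\le X_m\text{ for all }j\text{ in }\mathbf j\big\}.$$

**Lemma 4.1.** *For $\sigma>0$,*

$$\mathbb E\,T_h\le1+\sum_{m\ge1}\sum_{k\ge0}\frac{(CU)^{m+k}\gamma_m^k}{(m!)^{1+\eta}\,k!}\sum_{\mathbf j}e^{-\Xi_m(\mathbf j)^2/2}\Big(\frac{h^n}\sigma\Big)^m\prod_{l=m+1}^{m+k}\frac{\pi_k(j_l,K_l)}\sigma.\tag{4.1}$$

**Proof.** Let $K$ consist of the first $m$ and $I$ of the last $k$ entries of $\mathbf j$. We apply (2.5) to the set $B\subset\mathbb R^I$ defined by (3.1).

For $k\ge1$, the first condition in (3.1) implies $1\le e^k\prod_{j\in I}e^{-k\omega(p_j)/X_m}$. Integrating coordinatewise and using the second condition, we obtain

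$$|B|\le e^k\prod_{j\in I}2(d-1)X_m\min\{1/k,\|a_j\|\}\le(CU\gamma_m)^k\prod_{j\in I}h^n\min\{1/k,\|a_j\|\}.$$

For $y\in\mathbb R^{K\cup I}$, the number $y^\top G_{K\cup I}^{-1}y$ is the least value of $\|r\|^2$ subject to $\langle a_j,r\rangle=y_j$ for $j\in K\cup I$. Also, $\det G_{K\cup I}=\det G_K\prod_{l>m}\tau(j_l,K_l)^2$. On the domain of integration in (2.5) we therefore have

$$f_{K\cup I}\le\sigma^{-(m+k)}(\det G_K)^{-1/2}\,e^{-\Xi_m(\mathbf j)^2/2}\prod_{l>m}\tau(j_l,K_l)^{-1}.$$

The sum over $i$ in (2.5) contributes at most $(CUh^n)^m$. The remaining factor $(\det G_K)^{1/2}$ is at most $C^m(m!)^{-\eta}$ by Lemma 2.1(b). Each pair $(K,I)$ arises from $m!\,k!$ tuples, so Lemma 3.2 yields (4.1). □

We will sum (4.1) with two elementary inequalities. For $y\ge0$, $\lambda\ge1$ and $0\le\theta\le1$,

$$\sum_{k\ge0}\frac{y^k}{(k!)^\lambda}\le\exp(\lambda y^{1/\lambda}),\qquad1+\sum_{k\ge1}\frac1{k!}\Big(\frac{y(m+k)^\theta}k\Big)^k\le\exp\big(m+2y^{1/(2-\theta)}\big).\tag{4.2}$$

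The first follows from $\sum_kc_k^\lambda\le(\sum_kc_k)^\lambda$ for $c_k\ge0$. The second follows from the first, because $(m+k)^k\le e^mk^k$ and $k^k\ge k!$.

### 4.1. Upper bound

**Theorem 4.2.** *Let $z_0\in L^2(\Omega)$, $\sigma>0$ and $M:=1+(U/\sigma)^{2n/(n+4)}$. Then*

$$\mathbb E\,T_h\le\begin{cases}\exp\big(CM(\log eM)^{2/3}\big)&\text{if }n=2,\\ \exp(CM)&\text{if }n=3.\end{cases}$$

*Furthermore,*

$$\mathbb E|F|\le CM,\qquad\mathbb E\,\Delta\le C\delta^2MN^{-2},\qquad\mathbb P(T_h=1)\ge\exp\big(-C(1+U/\sigma)^2\big).$$

*The constant $C$ is independent of $h$, $z_0$ and $\sigma$. It depends on the control states only through $\delta/\min_i(u_{i+1}-u_i)$.*

**Proof.** Let $\Lambda:=U/\sigma$, so that $\Lambda\le M^{1+\eta}$. In (4.1) we drop the exponential factor and sum over the entries of $\mathbf j$, beginning with the last. By Lemma 2.1(d), each of the last $k$ entries contributes at most $C(m+k)^\eta/(k\sigma)$. Each of the first $m$ entries contributes at most $C/\sigma$. Using (4.2) with $\theta=\eta$, we find

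$$\mathbb E\,T_h\le1+\sum_{m\ge1}\frac{(C\Lambda)^m}{(m!)^{1+\eta}}\exp\big(C(\Lambda\gamma_m)^{1/(2-\eta)}\big).\tag{4.3}$$

For $n=3$,

$$(\Lambda\gamma_m)^{6/11}\le CM^{7/11}m^{4/11}\le C(M+m).$$

For $n=2$, we have $\gamma_m\le\log(eM)+m/M$, and so

$$(\Lambda\gamma_m)^{2/3}\le M(\log eM)^{2/3}+M^{1/3}m^{2/3}\le2M(\log eM)^{2/3}+m.$$

In both cases, the factor $e^{Cm}$ is absorbed into $(C\Lambda)^m$. The remaining series is at most $e^{CM}$ by (4.2). This proves the bound on $\mathbb E\,T_h$.

Taking $I=\emptyset$ in (2.5), the same computation gives

$$\mathbb P(|F|=m)\le(C\Lambda)^m(m!)^{-1-\eta}.$$

Hence $\mathbb E\,e^{|F|}\le e^{CM}$, and $\mathbb E|F|\le CM$ by Jensen's inequality. Lemma 3.1 then gives the bound on $\mathbb E\,\Delta$.

Finally, write $|v|_1:=\sum_jw_j|v_j|$. In (2.6) we have

$$\Phi(V,P)\le\sigma^{-1}Y|V-v^0|_1+C\sigma^{-2}|V-v^0|_1^2.\tag{4.4}$$

Since $|V-v^0|_1\le CU$, the last claim follows from (2.4) and Jensen's inequality. □

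**Remark 2.** The noise has nodal values of order $\sigma h^{-n/2}$, so it is not small in $L^2(\Omega)$ on fine meshes. Its effect on the optimization problem is small nonetheless. It changes the difference of the costs of any two controls in $Q_0$ by at most $CU\sigma Y$. If noise is added deliberately to a deterministic target, then by (2.4) the output $v^*$ is optimal for the unperturbed problem up to $CU\sigma$ in expectation.

### 4.2. Sharpness

Let $\Omega=(0,1)^n$, $(u_1,u_2)=(-1,1)$ and $z_0=0$. The continuous relaxation then has the solution $0$, and all of $\Omega$ is a singular arc in the sense of [1]. We use the standard (Kuhn) triangulation of the grid with spacing $h=1/(2L+1)$, $L\ge1$. Thus $N=(2L)^n$ and $w_j=h^n$.

**Theorem 4.3.** *In this setting there is $c>0$ such that the following holds. If $0\le\sigma\le ch^{2+n/2}$, then with probability at least $3/4$, every run of the algorithm generates at least $2^{cN}$ boxes. Consequently, for all sufficiently small $\sigma>0$,*

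$$\sup_h\mathbb E\,T_h\ge\exp\big(c\,\sigma^{-2n/(n+4)}\big).$$

**Proof.** Here $J(v)=\frac12\|S_hv-\sigma\xi\|^2+\text{const}$ on $Q_0$. For $v\in\{-1,1\}^N$, the inverse inequality gives

$$(2/3)^n\le\sum_jw_jv_j^2=b(S_hv,v)\le Ch^{-2}\|S_hv\|.$$

Hence $\|S_hv\|\ge c_0h^2$ for all such $v$.

Partition the nodes into $L^n$ blocks, each consisting of the vertices of one grid cube. Let $\chi\in\{-1,1\}^N$ be the checkerboard pattern. A *pattern* is a vector that equals $\chi$ or $-\chi$ on each block. A *$k$-pattern* is obtained from a pattern by setting it to zero outside $k$ blocks.

Since $n\ge2$, the sum of $\chi_jq(x_j)$ over a block vanishes for affine $q$. By the Bramble–Hilbert lemma, this sum is bounded by $Ch^s$ times the $H^2$ seminorm of $q$ on the cube. For a $k$-pattern $v$ and $q=A^{-1}r$, the Cauchy–Schwarz inequality and (2.1) therefore give

$$\langle S_hv,r\rangle=h^n\sum_jv_jq(x_j)+h^n\sum_jv_j(\mathcal R_hq-I_hq)(x_j)\le Ch^{2+n/2}\sqrt k\,\|r\|.$$

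Thus $\|S_hv\|\le Ch^{2+n/2}\sqrt k$.

With probability at least $3/4$ we have $\|\xi\|\le2\sqrt N$. If $c$ is small, this implies $\sigma\|\xi\|\le c_0h^2/4$. At termination, the listed boxes cover all patterns, and the minimum of $J$ on each of them is at least the optimal value of (2.2). Suppose such a box contains a pattern and fixes coordinates in exactly $k$ blocks. Then it also contains a $k$-pattern, so

$$\tfrac34c_0h^2\le Ch^{2+n/2}\sqrt k+\tfrac14c_0h^2.$$

Hence $k\ge cN$. The box contains a fraction $2^{-k}$ of all patterns, and so at least $2^{cN}$ boxes are needed.

For the last claim, take the finest of these meshes with $\sigma\le ch^{2+n/2}$. It has $N\ge c\sigma^{-2n/(n+4)}$ nodes. □

## 5. Regular targets

The example above has a singular arc. We now show that the dependence on $\sigma$ disappears for targets with regular switching surfaces.

Let $\bar u$ minimize $\frac12\|A^{-1}u-z_0\|^2+\int_\Omega g(u)$. By [1, Theorem 2.1], it is characterized together with the adjoint state $\bar p$ by

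$$\bar p=A^{-1}(z_0-A^{-1}\bar u),\qquad\bar p\in\partial g(\bar u)\ \text{ almost everywhere}.$$

We make the following assumption, which is a standard sufficient condition for the structural hypothesis of [2].

**(R)** *The set $\Sigma:=\{x\in\overline\Omega:\omega(\bar p(x))=0\}$ does not meet $\partial\Omega$, the function $\bar p$ is $C^1$ near $\Sigma$, and $\nabla\bar p\ne0$ on $\Sigma$.*

In this section, constants may also depend on $z_0$ and on the control states. We measure the discretization error by

$$\varepsilon_h:=h+\|\bar p-\mathcal R_h\bar p\|_{L^\infty}\le Ch^{2-n/2}.$$

### 5.1. The noise-free solution

Choose $\lambda_0>0$ so small that the closed $\lambda_0$-neighborhood of $\{\omega(\bar p)\le\lambda_0\}$ lies in an open subset of $\Omega$ on which $\bar p$ is $C^1$ with nonzero gradient. Cover this neighborhood by finitely many cubes, on each of which some partial derivative of $\bar p$ is bounded away from zero. By Fubini's theorem, its intersection with a ball of radius $\rho$ and a set $\{|\bar p-t|\le\lambda\}$ has measure at most $C\rho^{n-1}\lambda$.

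It follows that, for $\lambda\ge h$, the $h$-neighborhood of $\{\omega(\bar p)\le\lambda\}$ in $\Omega$ has measure at most $C\lambda$. (For $\lambda>\lambda_0$ this is trivial.) Placing disjoint balls of radius $ch$ around the nodes, we obtain

$$h^n\,\#\{j:\omega(\bar p(x_j))\le\lambda\}\le C\lambda\qquad\text{for }\lambda\ge h.\tag{5.1}$$

In the same way, for $h\le\lambda_0$, $\lambda\ge h$, $\rho\ge ch$ and all $x$ and $t$,

$$h^n\,\#\{j:\omega(\bar p(x_j))\le\lambda_0,\ |x_j-x|\le\rho,\ |\bar p(x_j)-t|\le\lambda\}\le C\rho^{n-1}\lambda.\tag{5.2}$$

Finally, let $v\in Q_0$ and $\lambda\ge h$. Then

$$v_j=\bar u(x_j)\text{ whenever }\omega(\bar p(x_j))>\lambda\qquad\Longrightarrow\qquad\|v-\bar u\|_{L^1}\le C\lambda,\tag{5.3}$$

because $v=\bar u$ on every element that meets neither $\partial\Omega$ nor $\{\omega(\bar p)\le\lambda\}$.

**Lemma 5.1.** *Under (R), $\max_j|p_j^0-\bar p(x_j)|\le C\varepsilon_h$.*

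**Proof.** Let $\tilde p_j:=(\mathcal R_h\bar p)(x_j)$ and choose $\tilde v$ with $(\tilde v,\tilde p)\in\Gamma$. Set $E:=A^{-1}\bar u-S_hv^0$ and $\tilde E:=A^{-1}\bar u-S_h\tilde v$. Then $p_j^0-\tilde p_j=\langle a_j,E\rangle$. By monotonicity,

$$0\le\sum_jw_j(p_j^0-\tilde p_j)(v_j^0-\tilde v_j)=\langle E,\tilde E-E\rangle,$$

so $\|E\|\le\|\tilde E\|$. It therefore suffices to show that $\|\tilde E\|\le C\varepsilon_h$.

By (5.3), $\|\tilde v-\bar u\|_{L^1}\le C\varepsilon_h$. Since $A^{-1}$ is bounded from $L^1$ to $L^2$ by duality, $\|A^{-1}(\tilde v-\bar u)\|\le C\varepsilon_h$. Moreover, for $q=A^{-1}r$,

$$\langle S_h\tilde v-A^{-1}\tilde v,r\rangle=\sum_j\tilde v_j\int_\Omega\varphi_j\big((\mathcal R_hq)(x_j)-\mathcal R_hq\big)\,dx+\langle\tilde v,\mathcal R_hq-q\rangle\le Ch\|r\|.$$

These two estimates give the claim. □

As a consequence of Lemma 5.1 and (5.1),

$$|v-v^0|_1\le C\big(\max_j|p_j-p_j^0|+\varepsilon_h\big)\qquad\text{for all }(v,p)\in\Gamma.\tag{5.4}$$

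### 5.2. Vanishing noise

**Theorem 5.2.** *Assume (R). There is a constant $C$, independent of $h$ and $\sigma$, such that for all $\sigma\ge\varepsilon_h(1+|\log h|)$,*

$$\mathbb E\,T_h\le C,\qquad\mathbb P(T_h=1)\ge\frac1C,\qquad\mathbb E\|v^*-\bar u\|_{L^1}\le C\sigma.$$

**Proof.** We first bound $\mathbb E\,T_h$. In (4.1) we use

$$e^{-\Xi^2/2}\le\sum_{R=1}^\infty e^{-(R-1)^2/2}\,\mathbf 1_{\{\Xi<R\}}.$$

Fix $R$, let $\nu:=m+k$, and consider tuples with $\Xi_m(\mathbf j)<R$. Note that $X_m\le Ch^n\gamma_N\le Ch$. By Lemmas 2.1(a) and 5.1, there is a threshold $t(j)$ for each entry $j$ of $\mathbf j$ such that, for all entries $j$ and $l$,

$$|\bar p(x_j)-t(j)|\le C_2R\sigma,\qquad|\bar p(x_j)-\bar p(x_l)-t(j)+t(l)|\le C\big(R\sigma|x_j-x_l|^{1/2}+\varepsilon_h\big),\tag{5.5}$$

where $C_2\ge1$. Given the preceding entries $K$, call $j\notin K$ *admissible* if it satisfies (5.5) for all $l\in K$ with some choice of thresholds. We claim that

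$$\sum_{j\text{ admissible}}\frac{h^n}\sigma\le CR,\qquad\sum_{j\text{ admissible}}\frac{\pi_k(j,K)}\sigma\le\frac{CR\nu^\theta}k,\qquad\theta:=\begin{cases}1&\text{if }n=2,\\1/4&\text{if }n=3,\end{cases}\tag{5.6}$$

where $1\le|K|\le\nu$ in the second estimate.

The first estimate follows from (5.1). If $C_2R\sigma>\lambda_0$, then $1/\sigma\le CR$, and the second follows from Lemma 2.1(d) since $\eta\le\theta$.

Suppose instead that $C_2R\sigma\le\lambda_0$. Then $h\le\lambda_0$, and admissible nodes lie at a fixed positive distance from $\partial\Omega$. Lemma 2.1(c) gives $\tau(j,K)\ge c\operatorname{dist}(x_j,x_K)^s$. Let $N_\rho$ be the number of admissible $j$ with $\rho/2<\operatorname{dist}(x_j,x_K)\le\rho$. We apply (5.2) around each point of $x_K$, for each of the finitely many differences of thresholds. Together with (5.1), this yields

$$\frac{h^nN_\rho}\sigma\le C\min\big\{R,\ \nu\rho^{n-1}(R\rho^{1/2}+\varepsilon_h/\sigma)\big\}.$$

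We multiply by $\rho^{-s}$ and sum over the at most $C(1+|\log h|)$ relevant dyadic values of $\rho$. For $n=2$, the result is at most

$$C\nu\sum_\rho\big(R\rho^{1/2}+\varepsilon_h/\sigma\big)\le CR\nu,$$

by the assumption on $\sigma$. For $n=3$, it is at most

$$CR\sum_\rho\rho^{-1/2}\min\{1,\nu\rho^2\}\le CR\nu^{1/4}.$$

This proves (5.6).

We now sum over the entries of $\mathbf j$ as in the proof of Theorem 4.2 and use (4.2). This gives

$$\mathbb E\,T_h\le1+\sum_{R\ge1}e^{-(R-1)^2/2}\sum_{m\ge1}\frac{(CR)^m}{m!}\exp\big(C(R\gamma_m)^{1/(2-\theta)}\big).$$

In both dimensions, $C(R\gamma_m)^{1/(2-\theta)}\le CR\sqrt m\le R^2/4+Cm$. The inner sum is thus at most $e^{R^2/4+CR}$, and the series over $R$ converges.

For the second assertion, (5.4) gives $|V-v^0|_1\le C\sigma(1+Y)$. Hence $\Phi(V,P)\le C(1+Y)^2$ by (4.4), and the assertion follows from (2.4), (2.6) and Jensen's inequality.

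For the third, let $D:=\max_j|p_j-p_j^0|$. By (2.3),

$$p_j-p_j^0=\langle a_j,\sigma\xi-S_h(\bar v-v^0)\rangle.$$

Monotonicity and (5.4) give

$$\|S_h(\bar v-v^0)\|^2\le\sigma\langle\xi,S_h(\bar v-v^0)\rangle\le C\sigma Y(D+\varepsilon_h).$$

Therefore $D\le\sigma Y+C\sqrt{\sigma Y(D+\varepsilon_h)}$, which implies $D\le C(\sigma Y+\varepsilon_h)$.

By Lemma 3.2, $v^*$ and $\bar v$ differ only on the core, where $\omega(p_j)\le C\sqrt\Delta\le Ch$. Thus $v^*$ satisfies the hypothesis of (5.3) with $\lambda=C(\sigma Y+\varepsilon_h)$. Taking expectations completes the proof. □

For $n=2$, one may take $\sigma=Ch(1+|\log h|)$. The algorithm then solves the perturbed integer program exactly with a bounded expected number of relaxations, and its output converges to $\bar u$ in expected $L^1$ norm at the rate $h|\log h|$.

## 6. Conclusion

For linear elliptic multi-bang problems in two and three dimensions with white noise in the target, the expected size of the best-first branch-and-bound tree is bounded independently of the mesh. Uniformly over targets and meshes, its logarithm grows like $\sigma^{-2n/(n+4)}$, up to a logarithmic factor in two dimensions. For regular targets the expected size stays bounded as the noise vanishes together with the discretization error. In both cases, the convex relaxation alone solves the integer program with a probability that stays positive under refinement. This agrees with the computations in [1], although those use a noise-free target and a consistent mass matrix and are not covered by our theorems.

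The results count convex subproblems, whose individual cost still grows with $N$. The lower bound concerns branching on variables with the relaxation (2.3), and it makes no statement about other algorithms. We do not know whether the logarithmic factor for $n=2$ can be removed, or whether the lower bound persists as $h\to0$ with $\sigma$ fixed.
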